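\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ep}{\eta_{\mathrm{peak}}}

\title{Optimal Learning Rate Schedules for the Exact Risk of SGD:\\ Warmup, Cooldown and the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic form of the learning rate (LR) schedules that minimize the exact final risk of discrete one-pass SGD in power-law kernel regression with Gaussian features. Li et al.\ (2026) solved this problem for the functional scaling law (FSL), a surrogate that matches the risk up to constant factors. We optimize over all schedules below a cap, which may exceed the stability threshold, and obtain sharp constants for every source exponent $s>0$ and capacity exponent $q>1$. For easy tasks, $s>1-1/q$, every minimizer converges to power decay with exponent $2q-1$ after an explicit \emph{warmup}. At the boundary $s=1-1/q$, left undecided by the FSL analysis, we find the limiting schedule and the exact condition for a stable phase. For hard tasks we obtain a two-term expansion of the optimal risk and the limiting cooldown, which is \emph{not} a power function. If the cap is at or above the stability threshold, the optimal LR approaches that threshold at an explicit polynomial rate. The proofs rest on a logarithmic inequality that also applies to oscillating and unstable schedules.
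\end{abstract}

\section{Introduction}

An LR schedule decides how a fixed number of SGD steps is divided between learning the signal and removing gradient noise. Some successful schedules decay throughout training. Others, such as warmup--stable--decay (WSD)~\cite{hu}, decay only near the end.

Li et al.~\cite{source} explained this choice through the \textbf{functional scaling law (FSL)} of~\cite{fsl}. Let $\varphi(t)$ be the LR at intrinsic time $t\in[0,T]$, where intrinsic time is the sum of past LRs. The FSL models the final risk by
\begin{equation}\label{eq:fsl}
(1+T)^{-s}+\int_0^T(1+T-t)^{-(2-1/q)}\varphi(t)\dd t .
\end{equation}
Their main theorem minimizes \eqref{eq:fsl} for $N$ steps under a cap on the LR. Put $s_c=1-1/q$. For $s>s_c$ the minimizer is power decay with exponent $2q-1$, and the loss has order $N^{-sq/(1+sq)}$. For $s<s_c$ it is a plateau at the cap followed by the same power decay, and the loss has order $N^{-s}$.

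Functionals that agree up to constant factors can have different minimizers. Indeed, \cite[Section~5]{source} shows that many shapes are within a constant factor of the optimum. For hard tasks the cooldown is moreover selected by a lower-order term, on which such an equivalence carries no information. We therefore ask: \emph{which schedule minimizes the risk of SGD itself?}

\paragraph{Our contributions.}
We answer this question for Gaussian features, with no monotonicity or regularity assumption on the schedule.
\begin{itemize}
\item \textbf{The minimizers in all three regimes (Theorem~\ref{thm:main}).} We find the sharp optimal risk and the limiting shape of every minimizer. For easy tasks this confirms power decay and reveals a warmup. At the boundary it decides between immediate and delayed decay. For hard tasks it corrects the decay shape and gives the second term of the risk.
\item \textbf{Stability need not be imposed.} The cap may be as large as $1/\lambda_1$, where $\lambda_1$ is the top eigenvalue. This is more than $3/2$ times the mean-square stability threshold $\eta_c$. On hard tasks the minimizer then stays at distance of order $N^{-(s_c-s)/2}$ below $\eta_c$ for most of training, and the second term of the risk has order $N^{-(s+s_c)/2}$. Neither exponent arises from~\eqref{eq:fsl}.
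\item \textbf{A functional that is sharp at the optimum (Theorem~\ref{thm:red}).} After two corrections, the FSL predicts both the minimum and the minimizers of the exact risk with polynomially small error.
\end{itemize}

\section{Related work}

\paragraph{Optimal LR schedules for linear regression.}
The closest work is~\cite{source}, from which we take the design problem and its formulation in intrinsic time. Bordelon and Mori~\cite{bm} obtain the same two shapes from a continuous-time approximation, and optimize the exact recursion numerically. Colomban, Bach and Schaipp~\cite{cbs} compute sharp constants for constant and WSD schedules in a discrete feature model whose coordinates decouple. Grimmer and Shen~\cite{gs} find exactly optimal schedules for the worst case over smooth convex problems. To our knowledge, the minimizers of the coupled power-law recursion have not been characterized rigorously before.

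\paragraph{Loss feedback and stability.}
The Gaussian second-moment recursion, its threshold $\eta_c$ and its stationary loss are classical~\cite{hs,fw}; see \cite{bp,whl,wlc} for structured and power-law spectra. Wen et al.~\cite[Appendix~F.9.2]{wen} analyze a family of stable--decay schedules on hard tasks by comparing the loss with its stationary value at the current LR. The same idea underlies the factor $1/(1-\kappa)$ below, and we do not claim it. Our contribution is to show that the resulting functional bounds \emph{every} admissible schedule from below, accurately enough to locate the minimizers, even when the cap exceeds $\eta_c$. The potential we use resembles the log-determinant potential of online regression~\cite{aw}.

\paragraph{Understanding warmup.}
Warmup has been derived by optimizing convergence bounds that involve gradient norms~\cite{defazio} or loss-dependent smoothness~\cite{riab}. The optimal schedule computed for the linear regression workload of~\cite{nag} has none. In our setting warmup is a property of the exact minimizer. Its cause is close to that in~\cite{defazio}: early gradients are noisier.

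\section{Learning setup and functional description}

\textbf{Notation.} We write $a\sim b$ if $a/b\to1$. The constants $c,C>0$, and those implicit in $\lesssim$, $\eqsim$ and $O(\cdot)$, depend only on the data distribution and the cap.

\subsection{Power-law kernel regression}

Labels are $y=\sum_j\theta^*_j\phi_j+\epsilon$, where $\boldsymbol\phi=(\phi_j)_{j\ge1}$ is the feature vector in the eigenbasis of its covariance.

\begin{assumption}[Gaussian power-law model]\label{ass}
The variables $\phi_j\sim\mathcal N(0,\lambda_j)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$ and $\lambda_1\ge\lambda_2\ge\dots>0$. For some $q>1$ and $s,c_f>0$, we have $j^q\lambda_j\to1$ and $j^{1+sq}\lambda_j|\theta_j^*|^2\to c_f$.
\end{assumption}

This assumption is in force throughout. SGD starts from $\boldsymbol\theta_0=0$ and uses a fresh sample in each update
$\boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\eta_k(\langle\boldsymbol\theta_k,\boldsymbol\phi_k\rangle-y_k)\boldsymbol\phi_k$. Define
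\[
t_k=\sum_{i<k}\eta_i,\qquad r_{k,j}=\lambda_j\EE(\theta_{k,j}-\theta_j^*)^2,\qquad R_k=\sum_jr_{k,j},\qquad L_k=\sigma^2+R_k .
\]
Thus $R_k$ is twice the expected excess risk of~\cite{source}. Given $\boldsymbol\theta_k$, the residual $X$ and $\phi_j$ are jointly Gaussian, so $\EE[X^2\phi_j^2]=\lambda_j\EE X^2+2(\EE X\phi_j)^2$. This gives the exact recursion
\begin{equation}\label{eq:rec}
r_{k+1,j}=a(\eta_k\lambda_j)\,r_{k,j}+\eta_k^2\lambda_j^2L_k,\qquad a(x)=1-2x+2x^2 .
\end{equation}
Fix a cap $\bar\eta\in(0,1/\lambda_1]$. A schedule is \emph{admissible} if it lies in $[0,\bar\eta]^N$. We study
\begin{equation}\label{eq:prob}
R_N^*=\min_{\eta\in[0,\bar\eta]^N}R_N .
\end{equation}

\subsection{A functional scaling law with loss feedback}

Put $\gamma=1-\frac1{2q}$, so that $2\gamma=1+s_c$. The signal-learning function and the forgetting kernel are
\[
\cS(t)=\sum_jr_{0,j}e^{-2\lambda_jt}\sim C_St^{-s},\qquad
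\cK(t)=\sum_j\lambda_j^2e^{-2\lambda_jt}\sim C_Kt^{-2\gamma}.
\]
Comparing the sums with integrals gives $C_S=c_f\Gamma(s)/(q2^s)$ and $C_K=\Gamma(2\gamma)/(q4^{\gamma})$. Let
\[
\kappa(\varphi)=\sum_j\frac{\varphi\lambda_j}{2(1-\varphi\lambda_j)},\qquad 0\le\varphi<1/\lambda_1 .
\]
The stability threshold $\eta_c$ is defined by $\kappa(\eta_c)=1$, so $\eta_c\lambda_1<2/3$. On $(0,\eta_c)$ set
\[
W(\varphi)=\frac{\varphi}{1-\kappa(\varphi)},\qquad D(\varphi)=1-\kappa(\varphi)+\varphi\kappa'(\varphi),\qquad \Psi=\varphi^2W'=W^2D .
\]
Since $\kappa$ is convex, $D$ increases from $1$ to $D_c=\eta_c\kappa'(\eta_c)$, and $\Psi$ increases from $0$ to $\infty$. Write $\cA=(0,\bar\eta]\cap(0,\eta_c)$ and $\eta_\circ=\min\{\bar\eta,\eta_c\}$.

Let $V=\sigma^2+\cS$ and $\rho_T(t)=\cK(T-t)V(t)$. For real $N>0$, our replacement for the FSL problem is
\begin{equation}\label{eq:J}
\cJ^*(N)=\inf\Big\{\cS(T)+\int_0^T\rho_T(t)W(\varphi(t))\dd t\ :\ T>0,\ \varphi:[0,T]\to\cA,\ \int_0^T\frac{\dd t}{\varphi(t)}=N\Big\}.
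\end{equation}
It contains two effects absent from \eqref{eq:fsl}. Unlearned signal adds to the label noise, which gives $V$. Injected noise raises the loss and so creates further noise, which gives $W$.

\paragraph{Implications for schedule design.}
For a multiplier $\mu>0$, the function $\rho W(\varphi)+\mu/\varphi$ has derivative $(\rho\Psi(\varphi)-\mu)/\varphi^2$. For $\rho=\rho_T(t)$, its unique minimizer on $\cA$ is therefore
\begin{equation}\label{eq:profile}
\varphi_{T,\mu}(t)=\min\big\{\bar\eta,\ \Psi^{-1}\big(\mu/\rho_T(t)\big)\big\}.
\end{equation}
The scaling limits of these profiles are described by
\[
\Phi(v)=\min\{\bar\eta,\Psi^{-1}(v^{2\gamma})\},\quad
I(z)=\int_0^z\frac{\dd v}{\Phi(v)},\quad
Q(z)=\int_0^z\frac{W(\Phi(v))}{v^{2\gamma}}\dd v,\quad
\chi=\Phi\circ I^{-1}.
\]
The \emph{cooldown curve} $\chi$ gives the LR as a function of the rescaled number of remaining steps.

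\section{Optimal learning rate schedules}

Write $\Theta=sC_S/(\sigma^2C_K)$. All $L^2$ limits below are taken in the variable $x$.

\begin{theorem}[Optimal LR schedules for SGD]\label{thm:main}
For each $N$, let $\eta^*$ be any minimizer of \eqref{eq:prob}. The following hold as $N\to\infty$.
\begin{itemize}
\item \textbf{Easy-task regime} $(s>s_c)$. Let $T_N=(\Theta N/(4q))^{q/(1+sq)}$ and $\ep=2qT_N/N$. Then
\[
R_N^*\sim(1+sq)\,C_ST_N^{-s},\qquad \eta^*_{\lfloor xN\rfloor}/\ep\to(1-x)^{2q-1}\quad\text{in }L^2(0,1).
\]
The schedule begins with a warmup: for every fixed $M>0$,
\begin{equation}\label{eq:warm}
\max_{k:\,t_k\le M}\bigg|\frac{\eta_k^*}{\ep}-\frac{\sigma}{\sqrt{\sigma^2+\cS(t_k)}}\bigg|\to0 .
\end{equation}

\item \textbf{Critical regime} $(s=s_c)$. Let $z_*$ be the unique solution of $\min_{\varphi\in\cA}\{W(\varphi)+z^{2\gamma}/\varphi\}=\Theta$. Then
\[
R_N^*\sim s^{-1}\sigma^2C_K\,I(z_*)^{1+s}N^{-s},\qquad \eta^*_{\lfloor xN\rfloor}\to\chi\big((1-x)I(z_*)\big)\quad\text{in }L^2(0,1).
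\]
The limit has a stable phase if and only if $\bar\eta<\eta_c$ and $\Theta>W(\bar\eta)+\bar\eta W'(\bar\eta)$.

\item \textbf{Hard-task regime} $(s<s_c)$. Let $\ell_N=(\eta_\circ^sN^{1+s}/\Theta)^{1/(1+s_c)}=o(N)$. Then
\[
\eta^*_{\lfloor xN\rfloor}\to\eta_\circ\quad\text{in }L^2(0,1),\qquad
\eta^*_{\lfloor N-x\ell_N\rfloor}\to\chi(x)\quad\text{in }L^2(0,M)\text{ for every }M .
\]
If $\bar\eta<\eta_c$, then
\[
R_N^*-\cS(\bar\eta N)\sim(1+s_c)\,Q(\infty)\,\sigma^2C_K\,\ell_N^{-s_c}.
\]
If $\eta_c\le\bar\eta\le1/\lambda_1$, then
\[
R_N^*-\cS(\eta_cN)\sim4q\sigma\sqrt{\frac{sC_SC_K}{\kappa'(\eta_c)}}\;(\eta_cN)^{-\frac{s+s_c}2}.
\]
In the latter case, with $\varepsilon_N=\eta_c\,(\Theta\kappa'(\eta_c))^{-1/2}(\eta_cN)^{-(s_c-s)/2}$, we also have
\[
\big(\eta_c-\eta^*_{\lfloor xN\rfloor}\big)/\varepsilon_N\to(1-x)^{-\gamma}\quad\text{in }L^2(0,x_0)\text{ for every }x_0<1 .
\]
\end{itemize}
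\end{theorem}

The proof is in Appendix~\ref{app:main}. The rates, the order of $\ep$ and the order of $\ell_N$ agree with~\cite{source}. The shapes differ in three ways.
\begin{itemize}
\item \textbf{The whole spectrum determines the cooldown.} The curve $\chi$ does not depend on the target, and $\chi(x)\sim(x/(2q))^{2q-1}$ as $x\to0$. It is not a power function on its increasing part, since that would force $\Psi(\varphi)=\varphi^2$. Easy tasks use only the tip of $\chi$. Critical and hard tasks use LRs of constant order, where feedback changes the shape.
\item \textbf{The optimum need not be monotone.} The FSL minimizer is non-increasing. On easy tasks the true minimizer starts at the fraction $\sigma/\sqrt{L_0}<1$ of $\ep$, asymptotically, and rises on a scale of $1/\ep$ steps.
\item \textbf{A flat phase comes from a conservative cap.} If $\bar\eta<\eta_c$, then $\chi$ reaches $\bar\eta$ at a finite point. Otherwise $\chi$ is strictly increasing and all the limits are independent of the cap.
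\end{itemize}

To state the underlying quantitative result, we complete the list of scales. Put $\ell_N=T_N\ep^{-1/\gamma}$ in the easy regime, $\ell_N=N/I(z_*)$ and $T_N=z_*\ell_N$ in the critical regime, and $T_N=\eta_\circ N$ in the hard regime. Let
\[
\mu_N=\sigma^2C_K\ell_N^{-2\gamma}\eqsim T_N^{-s}/N,\qquad \Delta_N=T_N^{1/q}\log N .
\]

\begin{theorem}[Sharp reduction]\label{thm:red}
For all $s>0$ and $q>1$,
\[
R_N^*=\cJ^*(N)\big(1+O(\Delta_N/N)\big),\qquad\text{where}\quad \Delta_N/N\lesssim N^{-s_c}\log N .
\]
Every minimizer $\eta^*$ has total intrinsic time $T\sim T_N$, and for some $\mu\sim\mu_N$,
\begin{equation}\label{eq:l2}
\sum_{k<N}\Big(\frac{\eta_k^*}{\varphi_{T,\mu}(t_k)}-1\Big)^2\lesssim\Delta_N .
\end{equation}
\end{theorem}

\section{Proof sketches and interpretation}

\paragraph{Step 1: Bound every schedule from below (Appendix~\ref{app:low}).}
The functional \eqref{eq:J} presumes that the noise is in equilibrium with the current LR. A rapidly varying schedule might gain by staying out of equilibrium. Suppose the noise in mode $j$ is a fraction $p$ of $L_k$. The normalized step that leaves it unchanged is $y=2p/(1+2p)$. We show that a step $x=\eta_k\lambda_j\le1$ raises its logarithm by at least $2(x-y)$, plus a quadratic remainder. The logarithms telescope, and only about $T^{1/q}$ modes are active. Leaving equilibrium can thus save at most $O(T^{1/q}\log N)$ steps. The remainders give \eqref{eq:l2}.

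\paragraph{Step 2: Attain the bound (Appendix~\ref{app:up}).}
Near $\eta_c$ the factor $1/(1-\kappa)$ amplifies approximation errors. We avoid this by prescribing a ceiling for the injected noise $\eta_kL_k$ and lowering the LR whenever the ceiling would be exceeded. The final risk is then explicit, and only the extra steps need to be counted.

\paragraph{Step 3: Solve the reduced problem (Appendices~\ref{app:red} and~\ref{app:main}).}
The profiles \eqref{eq:profile} depend on two parameters, which we optimize asymptotically. The hard-task cooldown is visible in \eqref{eq:l2} because $\Delta_N=o(\ell_N)$. The warmup can be shorter than $\Delta_N$, so we derive it from the first-order conditions of \eqref{eq:prob}.

\section{Conclusion and discussion}

The phase transition of~\cite{source} persists for the exact risk of SGD. Loss feedback adds a warmup on easy tasks, changes the cooldown on critical and hard tasks, and sets the distance to the edge of stability.

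Our results are asymptotic and concern the expected risk under deterministic schedules with batch size one. Gaussianity enters only through \eqref{eq:rec}, but other fourth moments would change $\kappa$. The condition $\bar\eta\le1/\lambda_1$ is the range covered by Lemma~\ref{lem:log}, and we make no claim about longer steps.

\appendix

\section{Preliminaries}

Comparison of sums with integrals gives $|\cS'(t)|\sim sC_St^{-s-1}$ as $t\to\infty$, and for all $t\ge0$,
\begin{equation}\label{eq:spec}
|\cS'(t)|\eqsim\frac{\cS(t)}{1+t},\qquad|\cK'(t)|\eqsim\frac{\cK(t)}{1+t},\qquad\sum_j\lambda_je^{-2\lambda_jt}\eqsim(1+t)^{-s_c}.
\end{equation}
On $[0,1]$ we have $e^{-2x}\le a(x)\le e^{-2x(1-x)}\le1$. Unrolling \eqref{eq:rec} for an admissible schedule with $t_N=T$ therefore yields
\begin{equation}\label{eq:basic}
r_{k,j}\le r_{0,j}+\lambda_j^2\sum_{i<k}\eta_i^2L_i,\qquad
R_N\ge\cS(T)+\sum_{k<N}\eta_k^2L_k\,\cK(T-t_k).
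\end{equation}
For $\varphi=\varphi_{T,\mu}$ define
\begin{gather*}
n(T,\mu)=\int_0^T\frac{\dd t}{\varphi},\qquad J(T,\mu)=\cS(T)+\int_0^T\rho_TW(\varphi)\dd t,\\
h=\rho_TW(\varphi)+\frac\mu\varphi,\qquad w=VW(\varphi),\qquad \nu(t)=\frac1{1+t}+\frac1{1+T-t}.
\end{gather*}

\begin{lemma}[Profile regularity]\label{lem:reg}
Uniformly in $T\ge2$ and $\mu>0$:
\begin{enumerate}
\item[(i)] $\rho_TW(\varphi)\varphi\le\mu$, and hence $h\le2\mu/\varphi$;
\item[(ii)] $\log\varphi$, $\log w$ and $\log h$ are Lipschitz, with derivatives $O(\nu)$;
\item[(iii)] for $\tau\le t$, $\varphi(t)\lesssim\varphi(\tau)$ and $\max\{\frac{\varphi(\tau)}{\varphi(t)},\frac{w(\tau)}{w(t)}\}\lesssim\big(\frac{1+T-\tau}{1+T-t}\big)^\gamma$;
\item[(iv)] $[0,T]$ splits into at most two intervals on which $\rho_T$ is monotone.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $W\varphi\le W^2D=\Psi\le\mu/\rho_T$. The ratios $\Psi/\varphi^2$ and $\Psi/W^2$ increase with $\varphi$. Hence $\log\varphi$ and $\log W(\varphi)$ are non-increasing $\frac12$-Lipschitz functions of $\log\rho_T$. Since $h$ is a minimum over $\cA$, $\log h$ is a $1$-Lipschitz function of $\log\rho_T$. Now (ii) follows from \eqref{eq:spec}, and (iii) from $\rho_T(t)\eqsim(1+T-t)^{-2\gamma}$. Finally, $\rho_T$ is a positive combination of exponentials, so it is convex.
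\end{proof}

\section{A lower bound for all schedules}\label{app:low}

\begin{lemma}[Logarithmic inequality]\label{lem:log}
Let $x,p\in[0,1]$ and $y=2p/(1+2p)$. With the convention $0/0=0$, the inequality
\begin{equation}\label{eq:delta}
\delta\ge2(x-y)+\frac2{27}\,\frac{(x-y)^2}{x+y}
\end{equation}
holds for $\delta=3x$. If $p>0$, it also holds for $\delta=\log(a(x)+x^2/p)$.
\end{lemma}
\begin{proof}
The first claim follows from $3x\ge2(x-y)+(x+y)$. For the second, put $A(\xi)=a(\xi)+\xi^2/p=1-2\xi+2\xi^2/y>0$. Since $A(y)=1$, differentiation gives
\[
\log A(x)-2(x-y)=\int_y^x\frac{4(\xi-y)(1-\xi)}{yA(\xi)}\dd\xi .
\]
Between $x$ and $y$ the numerator has the sign of $x-y$, and $yA(\xi)\le y+2\xi\le3(x+y)$. Using $x\le1$ and $y\le2/3$,
\[
\int_y^x(\xi-y)(1-\xi)\dd\xi=(x-y)^2\Big(\frac{1-y}2-\frac{x-y}3\Big)\ge\frac{(x-y)^2}{18}.\qedhere
\]
\end{proof}

\begin{lemma}[One-step inequality]\label{lem:step}
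Let $\rho,\mu>0$, and let $\varphi$ minimize $\rho W(\varphi)+\mu/\varphi$ on $\cA$, with minimum $h$. Put $\alpha=\rho W(\varphi)^2$ and $\omega_j=\frac14(1-\varphi\lambda_j)^{-2}$. Let $\eta\in[0,\bar\eta]$, and let $(p_j)_{j\ge0}$ be a probability vector with $p_0>0$. Suppose $(\delta_j)_{j\ge1}$ is summable and satisfies \eqref{eq:delta} with $x_j=\eta\lambda_j$ and $y_j=2p_j/(1+2p_j)$. Then
\[
\frac{\rho\eta^2}{p_0}+\mu+\alpha\sum_{j\ge1}\omega_j\delta_j\ \ge\ \eta h+c\mu\Big(\frac\eta\varphi-1\Big)^2 .
\]
\end{lemma}
\begin{proof}
All sums are over $j\ge1$, and $\kappa,\kappa',D,W,\Psi$ are evaluated at $\varphi$. Put $\xi_j=\varphi\lambda_j$. Completing the square gives $4(1-\xi_j)^2p_j+2\xi_j^2=2y_j+(4p_j+2)(\xi_j-y_j)^2$. Therefore
\[
p_j+\omega_j(\delta_j-2x_j+2\xi_j^2)=\omega_j\big[(4p_j+2)(\xi_j-y_j)^2+\delta_j-2(x_j-y_j)\big].
\]
We sum over $j$, using $\sum2\omega_jx_j=\eta\kappa'$, $\sum2\omega_j\xi_j^2=D-1$ and \eqref{eq:delta}:
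\[
d:=D-p_0-\eta\kappa'+\sum\omega_j\delta_j\ \gtrsim\ (\xi_1-y_1)^2+\sum\frac{(x_j-y_j)^2}{x_j+y_j}.
\]
Since $\sum(x_j+y_j)\lesssim1$, Cauchy--Schwarz gives $\sum|x_j-y_j|\lesssim\sqrt d$. The first mode then gives $|\eta-\varphi|\lesssim\sqrt d$, and so $\sum|\xi_j-y_j|\lesssim\sqrt d$. The map $y\mapsto y/(2(1-y))$ is Lipschitz on $[0,2/3]$. It sends $y_j$ to $p_j$, and $\xi_j$ to the $j$th term of $\kappa$. Hence $|1-p_0-\kappa|\lesssim\sqrt d$.

Let $E=d+(\eta/W-p_0)^2/p_0$. From $\eta/W-p_0=(1-\kappa)(\eta/\varphi-1)+(1-\kappa-p_0)$ and the bounds above, we get $(1-\kappa+\varphi)|\eta/\varphi-1|\lesssim\sqrt E$. The first factor is bounded below on $(0,\eta_c)$, so $E\gtrsim(\eta/\varphi-1)^2$.

Put $\mu'=\alpha D=\rho\Psi\le\mu$, and note that $\alpha\ge\mu'/D_c$. By the definitions of $d$ and $E$,
\[
\frac{\rho\eta^2}{p_0}+\mu'+\alpha\sum\omega_j\delta_j=\alpha E+\alpha\eta\Big(\frac2W+\kappa'\Big)=\alpha E+\eta\Big(\rho W+\frac{\mu'}\varphi\Big).
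\]
This is the claim if $\mu'=\mu$. Otherwise $\varphi=\bar\eta\ge\eta$, and we add $\mu-\mu'$ times the inequality $1\ge\eta/\varphi+(1-\eta/\varphi)^2$.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:low}
Let $N\ge2$, and let $\eta$ be admissible with $T=t_N\ge2$ and $R_N\le R_0$. For every $\mu>0$, with $e_k=\eta_k/\varphi_{T,\mu}(t_k)-1$,
\[
R_N\ge J(T,\mu)+\mu\Big(n(T,\mu)-N-CT^{1/q}\log N+c\sum_{k<N}e_k^2\Big).
\]
\end{proposition}
\begin{proof}
Let $b_{k,j}=r_{k,j}-r_{0,j}e^{-2\lambda_jt_k}$. Then $b_{0,j}=0$ and
\begin{equation}\label{eq:b}
b_{k+1,j}\ge a(\eta_k\lambda_j)b_{k,j}+\eta_k^2\lambda_j^2L_k\ge0 .
\end{equation}
Let $j_0=\lceil T^{1/q}\rceil$, and let $k_0$ be the first index with $t_{k_0}\ge1$. Call $(k,j)$ \emph{active} if $k_0\le k\le N$ and $j\le j_0$.

For an active pair, the steps $i<k$ with $t_{i+1}>t_k-1$ have total length at least $1$, so their squares sum to at least $1/N$. Thus $b_{k,j}\ge\sigma^2\lambda_j^2e^{-2\lambda_1}/N\gtrsim N^{-3}$, where we used $T\lesssim N$. By \eqref{eq:basic}, also $b_{k,j}\le R_0+\lambda_1^2R_0/\cK(T)\lesssim N^2$. Hence $|\log b_{k,j}|\lesssim\log N$.

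For $k<N$, set $\delta_{k,j}=\log(b_{k+1,j}/b_{k,j})$ if $(k,j)$ is active, and $\delta_{k,j}=3\eta_k\lambda_j$ otherwise. By \eqref{eq:b} and Lemma~\ref{lem:log}, Lemma~\ref{lem:step} applies at step $k$ with
\[
\rho=\rho_T(t_k),\qquad p_0=V(t_k)/L_k,\qquad p_j=b_{k,j}/L_k .
\]
Here $\rho\eta_k^2/p_0=\eta_k^2L_k\cK(T-t_k)$. Let $\beta_{k,j}$ denote the value of $\alpha\omega_j$ at step $k$. Summing over $k$ and using \eqref{eq:basic},
\begin{equation}\label{eq:sum}
R_N+\mu N\ge\cS(T)+\sum_k\eta_kh(t_k)+c\mu\sum_ke_k^2-\sum_{k,j}\beta_{k,j}\delta_{k,j}.
\end{equation}

The weight $\alpha\omega_j=\mu'\cdot D^{-1}\cdot\omega_j$ is a product of three monotone functions of $\rho$, bounded by $\mu$, $1$ and $9/4$. By Lemma~\ref{lem:reg}(iv), both the supremum and the total variation of $k\mapsto\beta_{k,j}$ are $O(\mu)$. Summation by parts bounds the active part of the last sum in \eqref{eq:sum} by $C\mu j_0\log N$. The remaining part is at most $C\mu(t_{k_0}+T\sum_{j>j_0}\lambda_j)\lesssim\mu T^{1/q}$.

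Finally let $\nu_k=\int_{t_k}^{t_{k+1}}\nu$, so that $\nu_k\lesssim1$ and $\sum_k\nu_k\lesssim\log T$. Lemma~\ref{lem:reg}(i),(ii) and Young's inequality give
\[
\int_0^Th-\sum_k\eta_kh(t_k)\le C\mu\sum_k(1+|e_k|)\nu_k\le\frac c2\mu\sum_ke_k^2+C'\mu\log T .
\]
Since $\cS(T)+\int_0^Th=J(T,\mu)+\mu n(T,\mu)$, the claim follows.
\end{proof}

\section{A matching schedule}\label{app:up}

\begin{proposition}[Upper bound]\label{prop:up}
For all $T\ge2$ and $\mu>0$, there is a schedule with values in $[0,\bar\eta]$ and at most $n(T,\mu)+CT^{1/q}\log T$ steps whose final value of $R$ is at most
\[
J(T,\mu)+C\mu\log T+C\,\cS(T)/n(T,\mu).
\]
\end{proposition}
\begin{proof}
Write $\varphi=\varphi_{T,\mu}$. Until $t_k=T$, define
\[
\eta_k=\min\{\varphi(t_k),\ w(t_k)/L_k,\ T-t_k\}.
\]
This schedule is deterministic, since $L_k$ is computed from \eqref{eq:rec}.

Consider a block of steps of total length $u$, each at most $\varepsilon\le\eta_c$. For $\lambda\le\lambda_1$ we have $\varepsilon\lambda\le2/3$, so
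\[
\prod_ia(\eta_i\lambda)\le e^{-2\lambda(1-\varepsilon\lambda)u}\le e^{-2\lambda u}+2\varepsilon\lambda^2ue^{-2\lambda u/3}\le e^{-2\lambda u}+\frac{C\varepsilon}{1+u}e^{-\lambda u/3}.
\]
As $\cS(u/6)\eqsim\cS(u)$ and $\cK(u/6)\eqsim\cK(u)$, it follows that
\begin{equation}\label{eq:block}
\sum_jr_{0,j}\prod_ia(\eta_i\lambda_j)\le\cS(u)\Big(1+\frac{C\varepsilon}{1+u}\Big),\qquad
\sum_j\lambda_j^2\prod_ia(\eta_i\lambda_j)\le\cK(u)\Big(1+\frac{C\varepsilon}{1+u}\Big).
\end{equation}
For steps taken after time $t$ we can choose $\varepsilon\lesssim\varphi(t)$, by Lemma~\ref{lem:reg}(iii).

\paragraph{(i) Number of steps.}
In this proof let $b_{k,j}=r_{k,j}-r_{0,j}\prod_{i<k}a(\eta_i\lambda_j)$, which satisfies \eqref{eq:b} with equality. We compare it with
\[
m_j(t)=\frac{\lambda_jw(t)}{2(1-\varphi(t)\lambda_j)},\qquad\text{for which}\qquad V+\sum_jm_j=\frac w\varphi,\qquad|m_j'|\lesssim\lambda_jw\nu .
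\]
Let $x=\eta_k\lambda_j$. The first two entries in the definition of $\eta_k$ give
\[
x^2L_k\le x\lambda_jw(t_k)\le2x(1-x)m_j(t_k)=(1-a(x))m_j(t_k).
\]
Hence $b_{k+1,j}-m_j(t_k)\le a(x)(b_{k,j}-m_j(t_k))$. Iterating, with $b_{0,j}=0$ and $0<a(x)\le e^{-2x/3}$,
\[
b_{k,j}-m_j(t_k)\le C\int_0^{t_k}\lambda_je^{-2\lambda_j(t_k-\tau)/3}w(\tau)\nu(\tau)\dd\tau .
\]
Now sum over $j$. Using \eqref{eq:spec}, \eqref{eq:block}, $\varphi(0)\lesssim w(0)$ and Lemma~\ref{lem:reg}(iii), we obtain $L_k/w(t_k)\le1/\varphi(t_k)+C\psi(t_k)$, where
\[
\psi(t)=\Lambda(0,t)+\int_0^t\Lambda(\tau,t)\nu(\tau)\dd\tau,\qquad
\Lambda(\tau,t)=(1+t-\tau)^{-s_c}\Big(\frac{1+T-\tau}{1+T-t}\Big)^\gamma .
\]
So each step that does not reach $T$ has $1/\eta_k\le1/\varphi(t_k)+C\psi(t_k)$. For $t\in[t_k,t_{k+1}]$ we have $\psi(t_k)\lesssim\psi(t)$. Lemma~\ref{lem:reg}(ii) and $\eta_k\le\varphi(t_k)$ also give $1/\varphi(t_k)\le1/\varphi(t)+C\nu(t)$. Each such step therefore satisfies
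\[
1\le\int_{t_k}^{t_{k+1}}\big(1/\varphi+C\nu+C\psi\big)\dd t .
\]
Since $s_c,\gamma<1$, splitting $[\tau,T]$ at its midpoint gives $\int_\tau^T\Lambda(\tau,t)\dd t\lesssim T^{1-s_c}=T^{1/q}$. Thus $\int_0^T(\nu+\psi)\lesssim T^{1/q}\log T$. The construction terminates within the stated number of steps.

\paragraph{(ii) Final risk.}
By \eqref{eq:block} and $\eta_kL_k\le w(t_k)$, the final value of $R$ is at most
\[
\cS(T)\Big(1+\frac{C\varphi(0)}T\Big)+\sum_k\eta_kw(t_k)\cK(T-t_{k+1})\big(1+C\varphi(t_k)\nu(t_k)\big).
\]
By Lemma~\ref{lem:reg}(ii), \eqref{eq:spec} and $\eta_k\le\varphi(t_k)$, the sum is at most $\int_0^T\rho_TW(\varphi)(1+C\varphi\nu)\dd t$. By Lemma~\ref{lem:reg}(i), the term containing $\nu$ is $O(\mu\log T)$. Finally, Lemma~\ref{lem:reg}(iii) gives $n(T,\mu)\lesssim T/\varphi(0)$.
\end{proof}

\section{Analysis of the reduced problem}\label{app:red}

The function $n(T,\cdot)$ is continuous and non-increasing, with limits $\infty$ and $T/\eta_\circ$. The latter is attained when $\bar\eta<\eta_c$. So for each feasible $(T,\varphi)$ in \eqref{eq:J} there is $\mu$ with $n(T,\mu)=N$. The pointwise minimality of \eqref{eq:profile} then gives
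\[
\cJ^*(N)=\inf\{J(T,\mu):n(T,\mu)=N\}.
\]
Replacing $(T,\varphi)$ by $(\theta T,\varphi(\cdot/\theta))$ in \eqref{eq:J} and using \eqref{eq:spec} shows that
\begin{equation}\label{eq:lip}
\cJ^*(\theta N)=\cJ^*(N)\big(1+O(|\theta-1|)\big),\qquad\tfrac12\le\theta\le2 .
\end{equation}

\paragraph{The scaling functions.}
Let $P(z)=I(z)-z/\eta_\circ$. Where the cap is inactive, $Q'=1/(WD)$ evaluated at $\Phi$. Hence $I'$, $P'$ and $Q'$ are nonnegative and non-increasing, and each is $\sim v^{-\gamma}$ as $v\to0$. The function
\[
H(v)=I'(v)+Q'(v)=\min_{\varphi\in\cA}\{v^{-2\gamma}W(\varphi)+1/\varphi\}
\]
satisfies $vH'=-2\gamma Q'$ by the envelope theorem. Integration gives
\begin{equation}\label{eq:id}
zH(z)=I(z)-s_cQ(z).
\end{equation}
If $\bar\eta<\eta_c$, letting $z\to\infty$ yields $P(\infty)=s_cQ(\infty)<\infty$. If $\bar\eta\ge\eta_c$, then $1/W(\varphi)\sim D_c(1/\varphi-1/\eta_c)$ as $\varphi\to\eta_c$. In that case, as $v\to\infty$,
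\begin{equation}\label{eq:tail}
(\eta_c-\Phi(v))/\eta_c^2\sim P'(v)\sim Q'(v)\sim D_c^{-1/2}v^{-\gamma}.
\end{equation}

Define $\ell$ by $\mu=\sigma^2C_K\ell^{-2\gamma}$, and put $U(t)=(\sigma^2C_K/\rho_T(t))^{1/(2\gamma)}$. Then
\[
\varphi_{T,\mu}=\Phi(U/\ell),\qquad\rho_TW(\varphi_{T,\mu})=\mu Q'(U/\ell),\qquad U(t)\eqsim1+T-t .
\]
Moreover $U(t)\sim T-t$ when both $t$ and $T-t$ tend to infinity.

\begin{lemma}[Scaling limit]\label{lem:scale}
Let $F\in\{I,P,Q\}$. If $u\le T$ and $u,\ell\to\infty$, then $\int_{T-u}^TF'(U(t)/\ell)\dd t\sim\ell F(u/\ell)$.
\end{lemma}
\begin{proof}
Fix $\theta>1$, and choose $M$ such that $U(t)/(T-t)\in[1/\theta,\theta]$ on $[M,T-M]$. On that interval the integrand lies between the functions $F'(\theta^{\pm1}(T-t)/\ell)$. Since $F$ is non-decreasing and concave with $F(0)=0$, their integrals over $[T-u,T]$ are within a factor $\theta$ of $\ell F(u/\ell)$.

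The two end pieces are negligible for all three integrands. The piece $t>T-M$ contributes $O_M(\ell^\gamma)$, whereas $\ell F(u/\ell)\gtrsim\ell^\gamma\min\{u,\ell\}^{1-\gamma}$. The piece $t<M$ contributes at most $MF'(cu/\ell)\lesssim(M/u)\,\ell F(u/\ell)$. Now let $\theta\downarrow1$.
\end{proof}

\begin{proposition}[Solution of the reduced problem]\label{prop:red}
$\cJ^*(N)$ has the asymptotics stated for $R_N^*$ in Theorem~\ref{thm:main}. If $n(T,\mu)=N$ and $J(T,\mu)\le\cJ^*(N)(1+O(\Delta_N/N))$, then $T\sim T_N$ and $\mu\sim\mu_N$.
\end{proposition}
\begin{proof}
Call a sequence of pairs with $n(T,\mu)=N$ \emph{regular} if $T,\ell\to\infty$. For such a sequence, with $z=T/\ell$, Lemma~\ref{lem:scale} gives
\begin{gather}
N\sim\ell I(z),\qquad N-T/\eta_\circ\sim\ell P(z),\qquad J-\cS(T)\sim\mu\ell Q(z),\label{eq:three}\\
J\sim C_SN^{-s}\big(I(z)/z\big)^s+\sigma^2C_KN^{-s_c}I(z)^{s_c}Q(z).\label{eq:Jz}
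\end{gather}
Constant profiles with a large fixed $T$ show that $\cJ^*(N)\to0$. Near-optimal pairs are therefore regular. Indeed, bounded $T$ would keep $\cS(T)$ away from zero, and bounded $\ell$ would give $\varphi\gtrsim1$ and a noise term $\gtrsim1$.

As a competitor, take $\ell=\ell_N$ and choose $T$ with $n(T,\mu_N)=N$, by continuity. It is regular, because $n\lesssim T\ell_N^\gamma$ and $\ell_N^\gamma=o(N)$. Since $I(z)\sim N/\ell_N$, it has $T\sim T_N$, and $z$ tends to $0$, $z_*$ or $\infty$ in the three regimes.

\paragraph{(i) Easy-task regime.}
If $z\to0$, then $I(z)\sim Q(z)\sim2qz^{1/(2q)}$, and \eqref{eq:three} gives
\[
J\sim C_ST^{-s}+4q^2\sigma^2C_K\frac{T^{1/q}}N=C_ST_N^{-s}\big(y^{-s}+sq\,y^{1/q}\big),\qquad y=T/T_N .
\]
The competitor thus has $J=o(N^{-s_c})$, and \eqref{eq:Jz} forces $z\to0$ for near-optimal pairs. The bracket diverges at $0$ and $\infty$ and has its unique minimum $1+sq$ at $y=1$. This gives the value and $T\sim T_N$. Then $N\sim2q\ell^\gamma T^{1-\gamma}$ gives $\ell\sim\ell_N$.

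\paragraph{(ii) Critical regime.}
Here $J\sim N^{-s}Y(z)$ with $Y=I^s(C_Sz^{-s}+\sigma^2C_KQ)$, which diverges at $0$ and $\infty$. By \eqref{eq:id}, $I-zI'=sQ+zQ'$ and $sI'Q+IQ'=(sQ+zQ')H$. Hence
\[
Y'=\sigma^2C_K\,I^{s-1}(sQ+zQ')\,z^{-2\gamma}\big(z^{2\gamma}H-\Theta\big).
\]
The function $z^{2\gamma}H(z)=\min_{\cA}\{W(\varphi)+z^{2\gamma}/\varphi\}$ increases strictly from $0$ to $\infty$. So $z_*$ is well defined and is the unique minimizer of $Y$. Near-optimal pairs have $z\to z_*$, which gives both equivalences. By \eqref{eq:id}, $Y(z_*)=\sigma^2C_KI(z_*)^{1+s}/s$.

\paragraph{(iii) Hard-task regime.}
Since $Q(z)\lesssim z^{1-\gamma}$, the competitor has noise term $O(\ell_N^{-\gamma}N^{1-\gamma})=o(N^{-s})$. As $T\le\eta_\circ N$ always, near-optimal pairs have $T\sim\eta_\circ N$. Then $I(z)/z\to1/\eta_\circ$, so $z\to\infty$. Put $\theta=\ell/\ell_N$. From $\eta_\circ|\cS'(\eta_\circ N)|\sim\mu_N$ and \eqref{eq:three}, these pairs and the competitor satisfy
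\[
J-\cS(\eta_\circ N)\sim\mu_N\ell_N\big(\theta P(z)+\theta^{-s_c}Q(z)\big)\sim
\begin{cases}
\mu_N\ell_NQ(\infty)\,(s_c\theta+\theta^{-s_c}),&\bar\eta<\eta_c,\\[2pt]
2qD_c^{-1/2}\mu_N\ell_N^\gamma(\eta_cN)^{1-\gamma}(\theta^\gamma+\theta^{-\gamma}),&\bar\eta\ge\eta_c .
\end{cases}
\]
Both functions of $\theta$ diverge at $0$ and $\infty$ and are minimized only at $\theta=1$. Both prefactors are $\gtrsim\mu_N\ell_N$. The allowed excess over $\cJ^*(N)$ is $O(\mu_N\Delta_N)=o(\mu_N\ell_N)$, because $1-s_c<(1+s)/(1+s_c)$. Hence $\theta\to1$. Substituting $\theta=1$ gives the two stated expansions.
\end{proof}

\section{Proofs of the main theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:red}}

Let $N_-=N-C_1\Delta_N$. Choose a pair with $n=N_-$ and $J\le(1+1/N)\cJ^*(N_-)$. By Proposition~\ref{prop:red}, its parameters are equivalent to $T_N$ and $\mu_N\eqsim\cJ^*(N)/N$. For a large constant $C_1$, the schedule of Proposition~\ref{prop:up} has at most $N$ steps. We pad it with zeros and use \eqref{eq:lip} to get
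\begin{equation}\label{eq:upper}
R_N^*\le\cJ^*(N)\big(1+O(\Delta_N/N)\big).
\end{equation}

Now let $\eta^*$ be a minimizer and $T=t_N$. By \eqref{eq:basic} and \eqref{eq:upper}, $T\to\infty$. Also $T\lesssim T_N$. This is clear if $s\le s_c$. If $s>s_c$, it follows from \eqref{eq:basic} and Cauchy--Schwarz, which give $\sigma^2\cK(T)T^2/N\le R_N^*\lesssim T_N^{1/q}/N$. So for $N_+=N+C_2\Delta_N$ with $C_2$ large, Proposition~\ref{prop:low} gives
\[
R_N^*\ge J(T,\mu)+\mu\Big(n(T,\mu)-N_++1+c\sum_ke_k^2\Big)\qquad\text{for all }\mu>0 .
\]
The left side is finite, so $n(T,\mu)<N_+$ for large $\mu$. By continuity we can choose $\mu$ with $n(T,\mu)=N_+$. For this $\mu$,
\[
R_N^*\ge J(T,\mu)+c\mu\sum_ke_k^2\ge\cJ^*(N_+)+c\mu\sum_ke_k^2 .
\]
With \eqref{eq:lip} and \eqref{eq:upper}, this proves the estimate for $R_N^*$. It also shows that $(T,\mu)$ is near-optimal at $N_+$, so $T\sim T_N$ and $\mu\sim\mu_N$ by Proposition~\ref{prop:red}. Finally $\mu\sum_ke_k^2\lesssim\cJ^*(N)\Delta_N/N\eqsim\mu_N\Delta_N$, which is \eqref{eq:l2}.\qed

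\subsection{Proof of Theorem~\ref{thm:main}: risk and decay profiles}

The risk asymptotics follow from Theorem~\ref{thm:red} and Proposition~\ref{prop:red}. In the hard regime, the error $O(\mu_N\Delta_N)=o(\mu_N\ell_N)$ is negligible relative to the second term.

Take $T,\mu$ from Theorem~\ref{thm:red}, and write $\varphi=\varphi_{T,\mu}$ and $\varphi_k=\varphi(t_k)$. For $k<k'$, Lemma~\ref{lem:reg}(ii) and \eqref{eq:l2} give
\begin{equation}\label{eq:clock}
\int_{t_k}^{t_{k'}}\frac{\dd t}\varphi=\sum_{k\le i<k'}(1+e_i)(1+O(\nu_i))=k'-k+O\big(\sqrt{(k'-k)\Delta_N}+\log N\big).
\end{equation}
Let $k=\lfloor xN\rfloor$ with fixed $x\in(0,1)$ or, in the hard regime, $k=\lfloor N-x\ell_N\rfloor$ with fixed $x>0$. Then both $\Delta_N$ and $\ell_N^\gamma$ are $o(\min\{k,N-k\})$. Since $1/\varphi\lesssim\ell_N^\gamma$, \eqref{eq:clock} shows that $t_k\to\infty$ and $u:=T-t_k\to\infty$. Lemma~\ref{lem:scale} and \eqref{eq:clock} now yield
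\[
I(u/\ell)\sim(N-k)/\ell_N,\qquad\varphi_k=\Phi\big((1+o(1))u/\ell\big).
\]
This determines the pointwise limits.
\begin{itemize}
\item In the easy regime, $N/(2q\ell_N)=\ep^{1/(2q-1)}\to0$, so $\varphi_k\sim\ep(1-x)^{2q-1}$.
\item In the critical regime, $\varphi_k\to\chi((1-x)I(z_*))$.
\item In the hard regime, $\varphi_k\to\chi(x)$ for $k=\lfloor N-x\ell_N\rfloor$. For $k=\lfloor xN\rfloor$ we get $u\sim\eta_\circ N(1-x)$ and $\varphi_k\to\eta_\circ$. If $\bar\eta\ge\eta_c$, then \eqref{eq:tail} gives $\eta_c-\varphi_k\sim\varepsilon_N(1-x)^{-\gamma}$.
\end{itemize}
We have $\varphi\le\eta_c$ always, $\varphi\lesssim\ep$ in the easy regime, and $\eta_c-\varphi_k\lesssim\varepsilon_N$ for $k\le x_0N$ in the last case. So the limits hold in $L^2$ by bounded convergence. By \eqref{eq:l2}, $\sum_k(\eta_k^*-\varphi_k)^2\lesssim\Delta_N\max\varphi^2$. We may therefore replace $\varphi_k$ by $\eta_k^*$, because $\Delta_N=o(N)$ and, in the hard regime, $\Delta_N=o(\ell_N)$ and $\Delta_N/(N\varepsilon_N^2)\eqsim N^{-s}\log N\to0$.

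The critical limit is constant on an interval exactly when $\bar\eta<\eta_c$ and $z_*^{2\gamma}>\Psi(\bar\eta)$. At $z^{2\gamma}=\Psi(\bar\eta)$, the increasing function $z^{2\gamma}H(z)$ equals $W(\bar\eta)+\bar\eta W'(\bar\eta)$. This gives the stated criterion.\qed

\subsection{Proof of Theorem~\ref{thm:main}: warmup}

Let $s>s_c$, $\eta=\eta^*$, $T=t_N\sim T_N$ and $Z=\ep\cK(T)$. The definition of $T_N$ and \eqref{eq:basic} give
\begin{equation}\label{eq:Z}
|\cS'(T)|\sim2\sigma^2Z,\qquad R_N\eqsim TZ,\qquad\sum_k\eta_k^2L_k\lesssim\ep T=o(T).
\end{equation}
Put $\Pi_j(k,i)=\prod_{k\le l<i}a(\eta_l\lambda_j)$ and $\tilde t_k=\sum_{i<k}\eta_i(1-\eta_i\lambda_1)$. Then $0\le t_k-\tilde t_k=o(T)$ uniformly in $k$, and
\begin{equation}\label{eq:Pi}
e^{-2\lambda_j(t_i-t_k)}\le\Pi_j(k,i)\le e^{-2\lambda_j(\tilde t_i-\tilde t_k)} .
\end{equation}

\paragraph{Step 1: First-order conditions.}
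Define the usual adjoint variables by $g_{N,j}=1$ and
\[
G_k=\sum_j\lambda_j^2g_{k+1,j},\qquad g_{k,j}=a(\eta_k\lambda_j)g_{k+1,j}+\eta_k^2G_k .
\]
Note that $G_k\ge\cK(T)$. Backward induction on \eqref{eq:rec} gives $R_N=\sum_jg_{k,j}r_{k,j}+\sigma^2\sum_{i\ge k}\eta_i^2G_i$ for every $k$. As a function of $\eta_k$ alone, $R_N$ is therefore a constant plus $B_k\eta_k^2-2A_k\eta_k$, where
\[
A_k=\sum_j\lambda_jg_{k+1,j}r_{k,j}>0,\qquad L_kG_k\le B_k\le L_kG_k+2\lambda_1A_k .
\]
Optimality gives $\eta_k=\min\{\bar\eta,A_k/B_k\}$. Let $\zeta_{k,j}=\lambda_j(g_{k,j}-\Pi_j(k,N))\ge0$. Then $\zeta_{N,j}=0$ and
\begin{equation}\label{eq:zeta}
\zeta_{k,j}=a(\eta_k\lambda_j)\zeta_{k+1,j}+\eta_k\lambda_j\cdot\eta_kG_k,\qquad A_k=A_k^0+\sum_j\zeta_{k+1,j}r_{k,j},
\end{equation}
where $A_k^0=\sum_j\lambda_j\Pi_j(k+1,N)r_{k,j}$. If $\tilde t_k\le T/2$, then \eqref{eq:basic}, \eqref{eq:Z} and \eqref{eq:Pi} give
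\[
A_k^0\lesssim|\cS'(T/4)|+\ep T\,|\cK'(T/4)|\lesssim Z .
\]

\paragraph{Step 2: A uniform bound on early steps.}
Let $m$ maximize $\sum_{i<k}\eta_i^2G_i-C_0Z\tilde t_k$ over the indices $k\le N$ with $\tilde t_k\ge T/4$. Since $\sum_i\eta_i^2G_i\le R_N/\sigma^2\lesssim TZ$, a large constant $C_0$ ensures $\tilde t_m\le T/2$. By maximality, $\sum_{m\le i<k}\eta_i^2G_i\le C_0Z(\tilde t_k-\tilde t_m)$ for all $k\ge m$. Summation by parts against the non-increasing weights $\Pi_j(m,i)$ gives
\[
\zeta_{m,j}=\sum_{i\ge m}\lambda_j\Pi_j(m,i)\eta_i^2G_i\le C_0Z\sum_{i\ge m}\lambda_j(\tilde t_{i+1}-\tilde t_i)\Pi_j(m,i)\le C_0Z .
\]
The last step uses $\lambda_j(\tilde t_{i+1}-\tilde t_i)\le1-a(\eta_i\lambda_j)$ and telescoping.

Choose $C_1\ge C_0$ such that $A_k^0\le C_1\sigma^2Z$ for all $k<m$. Suppose $k<m$ and $\sup_j\zeta_{k+1,j}\le C_1Z$. Then $A_k\le C_1ZL_k$, so $\eta_kG_k\le C_1Z$ and $\eta_k\le C_1\ep$. For large $N$ we have $x=\eta_k\lambda_j\le1/2$, hence $a(x)+x\le1$, and \eqref{eq:zeta} gives $\sup_j\zeta_{k,j}\le C_1Z$. By backward induction these bounds hold for all $k<m$.

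\paragraph{Step 3: The limiting equation.}
Fix $M$. The following limits are uniform over $t_k\le M$, a range in which $k<m$. By Step~2 and \eqref{eq:basic}, $L_k\le L_0+CM\ep\max_{i<k}L_i$, so $L_k$ is bounded. Thus $r_{k,j}=r_{0,j}\Pi_j(0,k)+O_M(\ep\lambda_j^2)$, and $t_k-\tilde t_k\to0$. With \eqref{eq:Z} and \eqref{eq:Pi}, this yields
\[
\sum_j\big|r_{k,j}-r_{0,j}e^{-2\lambda_jt_k}\big|\to0,\qquad A_k^0\sim\tfrac12|\cS'(T)|\sim\sigma^2Z .
\]
Also $G_k=\sum_j\lambda_j^2\Pi_j(k+1,N)+O(Z)\sim\cK(T)$. Since $A_k\lesssim Z=o(\cK(T))$, we get $B_k\sim V(t_k)\cK(T)$, and the cap is inactive.

Set $f_N(t)=\eta_k/\ep$ for $t\in[t_k,t_{k+1})$. Unrolling \eqref{eq:zeta} up to the first index with $t_i>M$ gives, uniformly in $j$ and $t\le M$,
\[
\frac{\zeta_{k+1,j}}Z=\int_t^M\lambda_je^{-2\lambda_j(\tau-t)}f_N(\tau)\dd\tau+O\big(e^{-2\lambda_j(M-t)}\big)+o(1),
\]
where the implied constant does not depend on $M$. The identity $\eta_kB_k=A_k$ becomes
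\[
V(t)f_N(t)=\sigma^2+\frac12\int_t^M|\cS'(\tau)|f_N(\tau)\dd\tau+O(\cS(M))+o(1),\qquad t\le M .
\]
The function $f=\sigma/\sqrt V$ satisfies the same relation, since $\frac12\int_t^M|\cS'|f=\sigma\sqrt{V(t)}-\sigma\sqrt{V(M)}$. We subtract the two relations and use $\int_t^M|\cS'|\le V(t)$:
\[
\sup_{[0,M]}|f_N-f|\le\frac12\sup_{[0,M]}|f_N-f|+C\cS(M)+o(1).
\]
Letting $N\to\infty$ and then $M\to\infty$ shows that $f_N\to f$ uniformly on bounded intervals. This is \eqref{eq:warm}.\qed

\end{document}
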